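# Composition of Gaussian-Concentrated Privacy Losses without Accumulation of Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Shenfeld recently showed that a composition of steps with privacy losses of size at most $\Delta$ has a privacy loss that is Gaussian up to a loss shift $O(\Delta\ln(1/\beta))$ and a tail shift $\beta$, for any number of steps. Algorithms with such guarantees are often composed again, as when DP-SGD runs for many epochs. The available rule for this adds up the loss shifts.

We show that the loss shifts need not accumulate at all. If the privacy loss of every step is Gaussian up to a loss shift $\alpha$, then the total is Gaussian up to a loss shift $O(\alpha\ln(1/\beta))$, once its mean and variance are recomputed. The bound depends neither on the number of steps nor on their size, and the theorem for small losses is the case of Gaussians with variance zero. For an arbitrary reference that is kept fixed, we prove an advanced composition theorem with sharp constants, whose leading term grows as the square root of the number of steps. As consequences, we determine the worst-case composition of shifted Gaussian differential privacy, and we show that the Gaussian approximation of random allocation keeps its single-epoch accuracy over many epochs, up to logarithmic factors.

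## 1 Introduction

The privacy of a multi-step algorithm is usually bounded through a product of dominating pairs [ZDW22], whose privacy loss is a sum of independent terms. Central limit theorems compare this sum with Gaussian differential privacy (GDP) [DRS22], but their additive error exceeds the values of $\delta$ used in practice.

Feldman and Shenfeld [FS26] avoid this problem by moving most of the error from $\delta$ to $\varepsilon$. They call a privacy loss *Gaussian-concentrated* if its distribution function agrees with a Gaussian one up to a *loss shift* $\alpha$ in the argument and a *tail shift* $\beta$ in the value. They prove that steps with losses of size $\Delta$ give $\alpha=O(\Delta\ln(1/\beta))$. They also introduce the corresponding upper bounds on privacy profiles, *approximate domination* and *shifted GDP*.

These guarantees lose much of their accuracy when they are used as building blocks. Consider $t$ components, each Gaussian-concentrated with loss shift $\alpha$ and standard deviation $s\gg\alpha$. A component may be an epoch of random allocation, a whole training run, or a discretized Gaussian mechanism. Adding the shifts, as in [FS26, Lemma C.1], gives an error of $t\alpha$. Treating each component as one small step gives an error of order at least $s$, even when $\alpha=0$.

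For differential privacy itself, adding the parameters is only the basic composition theorem. This raises the question of how fast loss shifts really grow under composition.

### 1.1 Our contributions

The answer depends on whether the reference may be refitted after composing.

**Gaussian concentration.** Our main result (Theorem 3.4) is that a sum of independent Gaussian-concentrated losses with loss shift $\alpha$ is Gaussian-concentrated with loss shift $O(\alpha\ln(1/\beta))$. The tail shifts of the steps add up, together with one extra $\beta$. The variances of the steps are arbitrary and may differ. Zero variances give the main theorem of [FS26], and the factor $\ln(1/\beta)$ is necessary.

The proof measures the distance from Gaussianity by how far a random variable moves under the zero-bias transformation [GR97]. For a sum, this distance is at most the maximum over the summands. We show that it is small for every bounded perturbation of a Gaussian, and that it controls a Gaussian coupling at all tail probabilities.

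**Approximate domination.** Suppose that step $i$ is approximately dominated in both directions, with shift $\alpha_i$, by an arbitrary pair at total variation distance $\tau_i$. We show that the product of these pairs approximately dominates the adaptive composition with shift

$$\sqrt{2\ln(1/\beta)\sum_i\alpha_i^2}+\sum_i\alpha_i\left(2\tau_i+\frac{\alpha_i}2\right)$$

(Theorem 4.2). For references with $\tau_i=0$ this is the advanced composition theorem of differential privacy. All three constants are sharp, and a hypothesis in one direction only does not suffice.

**Shifted GDP.** We find the worst pair that satisfies a given shifted GDP guarantee and show that it is Gaussian-concentrated. The main theorem then gives the worst-case privacy profile of a composition up to a loss shift that does not depend on the number of steps (Corollary 4.5).

**Random allocation.** We extend the single-epoch approximation of [FS26] to $k$ epochs of $t$ steps (Theorem 5.1). For DP-SGD with a fixed noise scale, the GDP parameter is of constant order when $k=\Theta(t)$. In this regime, with $\beta=t^{-O(1)}$, the two methods described above give loss shifts $t^{o(1)}$ and $t^{-1/2+o(1)}$. We obtain $t^{-1+o(1)}$, which is the accuracy known for Poisson subsampling.

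The universal constant in the main theorem is large, and we have not optimized it.

### 1.2 Related work

Advanced composition is due to Dwork, Rothblum and Vadhan [DRV10]. Kairouz, Oh and Viswanath [KOV15] obtained its optimal form by reducing to a worst-case pair, and Section 4 follows that plan. Gopi, Lee and Wutschitz [GLW21] use Hoeffding's inequality to show that mean-preserving rounding errors grow as $\sqrt t$. They start from a coupling of the losses, whereas we start only from inequalities between privacy profiles. Random allocation was analyzed in [FS25, FS26], and van Dijk and Ertan [DE26] study its trade-off function and limiting GDP parameter.

The proof in [FS26] uses Sakhanenko's coupling [Sak96], whose error scales with the size of the summands. Zaitsev's classes [Zai86] are closed under convolution and contain all Gaussians. However, membership with parameter $O(\alpha)$ excludes zeros of the characteristic function at frequencies $o(1/\alpha)$. The variable $sZ+\alpha\operatorname{sign}Z$, with $Z$ standard normal and $s\gg\alpha$, has such a zero.

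Central limit theorems that improve for nearly normal summands go back to Zolotarev [Zol97]; see Mattner [Mat24] for a recent form and Goldstein [Gol10] for the $L^1$ bound by zero biasing. These bounds control additive errors, so they do not reach small $\delta$. Chen, Fang and Shao [CFS13] derive relative tail estimates from a bounded zero-bias coupling, within the moderate deviation range. Lemma 3.3 has no restriction on the range. Its proof borrows the use of Stein kernels for strong approximation from [Cha12, BG16], and the passage from $L^p$ couplings to tails from [FK23].

## 2 Preliminaries

We write $Z$ for a standard normal variable, $\Phi$ for its distribution function, and $\bar\Phi=1-\Phi$.

### 2.1 Privacy losses and shifts

The privacy loss $L_{P,Q}$ is $\ln(P(\omega)/Q(\omega))$ for $\omega\sim P$. The hockey-stick divergence is

$$H_\kappa(P\|Q)=\int[P-\kappa Q]_+=\mathbb E\left[1-\kappa e^{-L_{P,Q}}\right]_+ .$$

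It is convex in $\kappa$, and for $\kappa>0$,

$$H_\kappa(P\|Q)=1-\kappa+\kappa H_{1/\kappa}(Q\|P).\tag{1}$$

The privacy profile is $\varepsilon\mapsto H_{e^\varepsilon}(P\|Q)$. A pair is *symmetric* if $L_{P,Q}$ and $L_{Q,P}$ have the same law. The Gaussian pair $\mathcal G_V$ is symmetric with loss $\mathcal N(V/2,V)$, and its profile is denoted by $g_V$.

The following notions are from [FS26].

- We write $X\preceq_{(\alpha,\beta)}Y$ if $\Pr(X>x)\le\Pr(Y>x-\alpha)+\beta$ for all $x$.
- A variable $X$ is *$(\alpha,\beta)$-approximately $(\mu,V)$-Gaussian-concentrated* if $G\preceq_{(\alpha,\beta)}X\preceq_{(\alpha,\beta)}G$ for $G\sim\mathcal N(\mu,V)$. The value $V=0$ is allowed. A coupling with $\Pr(|X-G|>\alpha)\le\beta$ is sufficient.
- A pair $(P,Q)$ *$(\alpha,\beta)$-approximately dominates* $(P',Q')$ if $H_{e^\varepsilon}(P'\|Q')\le H_{e^{\varepsilon-\alpha}}(P\|Q)+\beta$ for all real $\varepsilon$.

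Domination holds *in both directions* if it also holds with both pairs reversed. For an algorithm, it is required of the output distributions with and without the distinguished element, on all adjacent datasets. For a step of an adaptive composition, it is required for all previous outputs. Finally, *$(\alpha,\beta)$-shifted $\sqrt V$-GDP* is $(\alpha,\beta)$-approximate domination by $\mathcal G_V$ in both directions.

We use two facts from [FS26]. First, $L_{P',Q'}\preceq_{(\alpha,\beta)}L_{P,Q}$ implies $(\alpha,\beta)$-approximate domination (their Claim 2.9). For a Gaussian-concentrated loss this gives

$$g_V\left(\varepsilon-\mu+\tfrac V2+\alpha\right)-\beta\le H_{e^\varepsilon}(P\|Q)\le g_V\left(\varepsilon-\mu+\tfrac V2-\alpha\right)+\beta.\tag{2}$$

Second, if $(P_i,Q_i)$ $(\alpha_i,\beta_i)$-approximately dominates step $i$, then the product pair $(\sum\alpha_i,\sum\beta_i)$-approximately dominates the adaptive composition (their Lemma C.1). We call this *basic composition*.

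### 2.2 Couplings and zero biasing

For $1\le p\le\infty$, let $d_p(X,Y)$ be the least value of $\|X-Y\|_p$ over all couplings. The quantile coupling attains it for every $p$. In particular, $d_\infty(X,Y)\le\alpha$ exactly when $Y\preceq_{(\alpha,0)}X\preceq_{(\alpha,0)}Y$.

Let $Y$ have mean zero and variance $V\in(0,\infty)$. Its *zero-bias transform* $Y^*$ has density $\mathbb E[Y\mathbf 1\{Y>x\}]/V$ [GR97]. By Fubini's theorem,

$$\mathbb E[Yf(Y)]=V\,\mathbb E f'(Y^*)\tag{3}$$

for nondecreasing, locally absolutely continuous $f$. In particular, $V\Pr(Y^*>x)=\mathbb E[Y(Y-x)_+]$. The transform of $-Y$ is $-Y^*$, and a Gaussian is its own transform.

A *Stein kernel* of a mean-zero variable $U$ is a function $T$ with $\mathbb E[Uf(U)]=\mathbb E[T(U)f'(U)]$ for all smooth test functions $f$.

**Lemma 2.1** ([LNP15, Proposition 3.4], in dimension one). *If $U$ has mean zero and Stein kernel $T$, then $d_p(U,Z)\le\|Z\|_p\,\|T(U)-1\|_p$ for every finite $p\ge2$.*

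## 3 Composition of Gaussian-concentrated privacy losses

In this section we prove the main theorem from three lemmas. Their proofs are in Appendix A.

### 3.1 The zero-bias radius

For $X$ with finite positive variance, let $Y=X-\mathbb EX$ and define the *zero-bias radius* $\rho(X)=d_\infty(Y,Y^*)$. Constants have radius zero. The standard zero-bias construction for sums [GR97] gives the following composition rule.

**Lemma 3.1** (Sums). *If $X_1,\dots,X_t$ are independent, then $\rho(\sum_iX_i)\le\max_i\rho(X_i)$.*

It remains to convert between the radius and the loss shift, with constants that do not depend on the variance.

**Lemma 3.2** (From a loss shift to the radius). *If $d_\infty(X,G)\le\alpha$ for a Gaussian $G$ of any mean and variance, then $\rho(X)\le34\alpha$.*

**Lemma 3.3** (From the radius to a loss shift). *If $\rho(X)\le\Delta$, then $X$ can be coupled with a Gaussian $G$ of the same mean and variance so that, for every $0<\beta\le1$,*

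$$\Pr\big(|X-G|>330\,\Delta\ln(2/\beta)\big)\le\beta .$$

In Lemma 3.3 the variable $X$ may be discrete, in which case it has no Stein kernel. We show that its transform has one that is pointwise close to a constant, and we couple the transform instead.

### 3.2 The composition theorem

Suppose that $L$, with values in $(-\infty,\infty]$, is $(\alpha,\beta)$-approximately concentrated around a Gaussian $G$. Its *clamped version* is the real random variable $X$ whose tail $\Pr(X>x)$ is the point of the interval

$$\big[\Pr(G>x+\alpha),\ \Pr(G>x-\alpha)\big]$$

closest to $\Pr(L>x)$. This is a median of three nonincreasing right-continuous functions, and it has the correct limits, so $X$ is well defined. By construction,

$$d_\infty(X,G)\le\alpha,\qquad\sup_x|\Pr(X>x)-\Pr(L>x)|\le\beta.\tag{4}$$

If $\beta=0$, then $X$ has the law of $L$.

**Theorem 3.4** (Composition of Gaussian concentration). *There is a universal constant $C$ with the following property. Let $L_1,\dots,L_t$ be independent, and let $L_i$ be $(\alpha_i,\beta_i)$-approximately $(\mu_i,V_i)$-Gaussian-concentrated. Let $\mu$ and $V$ be the sums of the means and of the variances of their clamped versions. Then, for every $0<\beta\le1$, the sum $\sum_iL_i$ is*

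$$\Big(C\max_i\alpha_i\cdot\ln(2/\beta),\ \ \beta+\sum_i\beta_i\Big)\text{-approximately }(\mu,V)\text{-Gaussian-concentrated.}$$

*Proof.* Let $X_1,\dots,X_t$ be independent clamped versions. By (4) and Lemmas 3.1 and 3.2, their sum has radius at most $34\max_i\alpha_i$. Lemma 3.3 gives the claim for $\sum_iX_i$, with tail shift $\beta$ and $C=34\cdot330$.

Now replace $X_i$ by $L_i$, one index at a time. Conditioning on the other summands and using (4), the $i$-th replacement changes every tail probability by at most $\beta_i$. ∎

Taking $V_i=0$ and $\beta_i=0$ for truncated losses recovers [FS26, Theorem 3.3], up to its constant. At the other extreme, consider Gaussian mechanisms whose losses are discretized on a grid of spacing $h$. Their composition has loss shift $Ch\ln(2/\beta)$, for any noise scales and any $t$. The corresponding bound in [FS26, Theorem 6.3] assumes bounded losses and does not vanish with $h$.

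**The logarithm is necessary.** Compose $t$ randomized responses with loss $\pm\alpha$, where $\alpha\le1/t$, and let $\beta=2^{-4t}$. The total loss lies in $[-t\alpha,t\alpha]$, and each endpoint has probability at least $2^{-t}/e$. If the loss shift $A$ is valid for some $\mathcal N(\mu,s^2)$, then comparing both tails gives, for large $t$,

$$s\,\bar\Phi^{-1}(\beta)\le t\alpha+A,\qquad s\,\bar\Phi^{-1}(2^{-t}/3)\ge t\alpha-A .$$

The ratio of the two quantiles tends to $2$. Hence $A\ge(1/3-o(1))t\alpha=\Omega(\alpha\ln(1/\beta))$.

**Matching moments is not enough for other references.** Let $\xi_i,\xi_i'$ be independent uniform signs, let $t$ be even, and let $\alpha=t^{-1/2}$. The variable $\sqrt{1-\alpha^2}\,\xi_i+\alpha\xi_i'$ is within $2\alpha$ of $\xi_i$ and has the same mean and variance. The sum of these variables lies in $(0.5,1.4]$ with probability $\Omega(t^{-1/2})$, whereas $\sum_i\xi_i$ is even. For $\beta=1/t$ and large $t$, the loss shift between the two sums therefore exceeds $1/2=\alpha\sqrt t/2$.

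## 4 Composition of approximate domination

We now assume only upper bounds on the privacy profiles of the steps. The omitted proofs are in Appendix B.

### 4.1 Advanced composition

Fix a pair $(P,Q)$ and $\alpha>0$. After appending an independent uniform variable to both distributions, we can choose an event $E$ and a threshold $c\ge0$ such that

$$Q(E)=\frac{e^\alpha}{1+e^\alpha},\qquad P\ge cQ\text{ on }E,\qquad P\le cQ\text{ on }E^c .$$

Let $Q^\circ$ equal $e^{-\alpha}Q$ on $E$ and $e^\alpha Q$ on $E^c$. This is a probability distribution. The loss of $(P,Q^\circ)$ is the loss of $(P,Q)$ increased by $\alpha$ on $E$ and decreased by $\alpha$ on $E^c$.

**Lemma 4.1** (A shift is a random sign). *If $(P,Q)$ $(\alpha,\beta)$-approximately dominates $(P',Q')$ in both directions, then $(P,Q^\circ)$ $(0,2\beta)$-approximately dominates $(P',Q')$. If $(P,Q)$ is symmetric, then $2\beta$ can be replaced by $\beta$.*

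The signs of different steps mostly cancel, which gives the following theorem.

**Theorem 4.2** (Advanced composition of shifts). *Suppose that $(P_i,Q_i)$ $(\alpha_i,\beta_i)$-approximately dominates step $i$ in both directions, where $\alpha_i>0$. Let $\tau_i$ be the total variation distance between $P_i$ and $Q_i$. Then, for every $0<\beta\le1$, the product of these pairs $(A,\ \beta+2\sum_i\beta_i)$-approximately dominates the adaptive composition in both directions, where*

$$A=\sqrt{2\ln(1/\beta)\sum_i\alpha_i^2}+\sum_i\alpha_i\left(2\tau_i+\frac{\alpha_i}2\right).$$

*If the pairs are symmetric, the tail shift can be taken to be $\beta+\sum_i\beta_i$.*

*Proof.* By Lemma 4.1 and basic composition, the product of the pairs $(P_i,Q_i^\circ)$ approximately dominates the composition with loss shift zero. The tail shift is $2\sum_i\beta_i$, or $\sum_i\beta_i$ in the symmetric case.

The loss of this product equals the loss of the reference product plus $\sum_i\alpha_i\xi_i$, where $\xi_i=1$ on $E_i$ and $\xi_i=-1$ otherwise. Under $\prod_iP_i$ the signs are independent, and

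$$\mathbb E\xi_i=2P_i(E_i)-1\le2\tau_i+\tanh(\alpha_i/2)\le2\tau_i+\alpha_i/2 .$$

By Hoeffding's inequality, $\sum_i\alpha_i\xi_i\le A$ except with probability $\beta$. This proves one direction. The same argument for the reversed pairs proves the other. ∎

If $\alpha_i=b/\sqrt t$ and $2\tau_i\sim a/\sqrt t$, then $A$ tends to $b\sqrt{2\ln(1/\beta)}+ab+b^2/2$, while basic composition diverges. This limit is sharp.

**Proposition 4.3** (Sharpness). *Fix $a,b>0$. There are instances of Theorem 4.2 with $\alpha_i=b/\sqrt t$, $\beta_i=0$ and $2\tau_i\sim a/\sqrt t$ for which any shift that is valid with tail shift $\beta$ for all large $t$ is at least*

$$b\sqrt{2\ln(1/\beta)}+ab+b^2/2-o(1)\qquad\text{as }\beta\to0 .$$

Both directions of the hypothesis are needed. Let $P'$ be a point mass, and let $Q'$ give that point probability $e^{-\alpha}$. A pair of identical distributions $(\alpha,0)$-approximately dominates $(P',Q')$. After $t$ steps the loss is the constant $t\alpha$, so the shift must be at least $t\alpha+\ln(1-\beta)$.

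### 4.2 Shifted GDP

For $\mathcal G_V$ we have $2\tau\le\sqrt{2V/\pi}$. Theorem 4.2 thus gives a closed-form composition rule for shifted GDP with the parameter $\sqrt{\sum_iV_i}$. By changing this parameter, we can describe the worst case much more precisely.

Fix $V,\alpha>0$, and let $p$ and $F$ be the density and the distribution function of $\mathcal N(V/2,V)$. Let $c>0$ solve $F(-c)=e^{-\alpha}F(c)$. We show in Appendix B that $c\le\alpha$. Define densities on $\mathbb R$ by

$$P_{V,\alpha}(x)=\begin{cases}p(x-\alpha),&x>\alpha-c,\\ 0,&|x|\le\alpha-c,\\ e^{-\alpha}p(x+\alpha),&x<c-\alpha,\end{cases}\qquad Q_{V,\alpha}(x)=P_{V,\alpha}(-x).$$

**Lemma 4.4** (The worst shifted GDP pair). *The pair $(P_{V,\alpha},Q_{V,\alpha})$ is symmetric. Its privacy loss has density $P_{V,\alpha}$ and is $(\alpha,0)$-approximately $(V/2,V)$-Gaussian-concentrated. The pair $(0,\beta)$-approximately dominates every $(\alpha,\beta)$-shifted $\sqrt V$-GDP pair.*

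**Corollary 4.5** (Worst-case composition of shifted GDP). *Let $V_i,\alpha_i>0$ and $0<\beta\le1$. Let $\mu_*$ and $V_*$ be the sums of the means and of the variances of the densities $P_{V_i,\alpha_i}$. Put $\gamma=\mu_*-V_*/2$ and $A=C\max_i\alpha_i\cdot\ln(2/\beta)$.*

1. *Every adaptive composition of $(\alpha_i,\beta_i)$-shifted $\sqrt{V_i}$-GDP steps is $(\gamma+A,\ \beta+\sum_i\beta_i)$-shifted $\sqrt{V_*}$-GDP.*
2. *Some composition of $(\alpha_i,0)$-shifted $\sqrt{V_i}$-GDP steps has privacy profile at least $g_{V_*}(\varepsilon-\gamma+A)-\beta$ for all $\varepsilon$.*

*Proof.* Theorem 3.4 and (2) bound the profile of the product of the pairs of Lemma 4.4 from both sides. By basic composition, this symmetric product $(0,\sum_i\beta_i)$-approximately dominates every composition in the first claim. By (2), its factors satisfy the hypothesis of the second claim. ∎

To see the size of the correction, let $V\to0$ with $\alpha/\sqrt V$ fixed. Then $c/\sqrt V\to0$, and the worst-case loss divided by $\sqrt V$ tends to $Z+(\alpha/\sqrt V)\operatorname{sign}Z$. A step therefore contributes $(1+o(1))\big(V+2\alpha\sqrt{2V/\pi}+\alpha^2\big)$ to $V_*$.

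## 5 Application: many epochs of random allocation

In an epoch of random allocation, each element takes part in one of $t$ steps, chosen uniformly. If $(P,Q)$ dominates every step, then the epoch is dominated by $(\bar P_t,Q^t)$, where $\bar P_t=\frac1t\sum_jQ^{j-1}\times P\times Q^{t-j}$ [FS25]. With a fresh allocation in each of $k$ epochs, the run is dominated by $(\bar P_t^{\,k},Q^{tk})$.

Assume that $P\ll Q$ and that the likelihood ratio $r=P/Q$ satisfies $|r-1|\le\Delta$. Let $\tilde V=\mathbb E_Q(r-1)^2$ and $u=\Delta/t$. Theorem 5.2 of [FS26] gives universal constants $c_0,C_0$ with the following property. If $0<\beta\le1/2$ and $u\ln(C_0/\beta)\le c_0$, then both losses of one epoch are $(C_0u\ln(C_0/\beta),\beta)$-approximately $(\tilde V/(2t),\tilde V/t)$-Gaussian-concentrated.

In Appendix C we combine this with Theorem 3.4 to obtain the following.

**Theorem 5.1** (Gaussian concentration for many epochs). *There are universal constants $c,C>0$ with the following property. In the setting above, let $0<\beta\le1/2$, $W=k\tilde V/t$ and $\Lambda=\ln(k/(u\beta))$. If $u\le c$ and $u\Lambda\le c$, then the privacy losses of $(\bar P_t^{\,k},Q^{tk})$ and of the reversed pair are $(\alpha,\beta)$-approximately $(W/2,W)$-Gaussian-concentrated, where*

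$$\alpha=C\,\frac\Delta t\,\big(\Lambda\ln(2/\beta)+W\big).$$

*In particular, the run is $(\alpha,\beta)$-shifted $\sqrt W$-GDP.*

**The Gaussian mechanism.** For noise scale $\sigma$, define $\Delta$ by

$$\ln(1+\Delta)=\frac1{2\sigma^2}+\frac{\sqrt{2\ln(kt/\beta)}}\sigma .$$

The event $|\ln r|\le\ln(1+\Delta)$ has the same probability under $P$ and $Q$, at least $1-\beta/(kt)$. Conditioning on it preserves $r$ and leaves a $\chi^2$ divergence of at most $e^{1/\sigma^2}-1$ [FS26, proof of Corollary 5.3]. Conditioning all $kt$ coordinates changes the law of the total loss by at most $\beta$ in total variation.

Under the conditions of Theorem 5.1, DP-SGD with $k$ epochs is therefore $(\alpha,2\beta)$-shifted $\sqrt W$-GDP with $W=k(e^{1/\sigma^2}-1)/t$. For fixed $\sigma$, $k=O(t)$ and $\beta=t^{-O(1)}$, we have $\Delta=t^{o(1)}$ and hence $\alpha=t^{-1+o(1)}$.

## A Proofs for Section 3

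**Proof of Lemma 3.1.** Center the summands, discard the constant ones, and call the rest $Y_i$, with variances $V_i$. Let $S=\sum_iY_i$ and $\Delta=\max_i\rho(Y_i)$. Applying (3) to each $Y_i$ conditionally on the others gives

$$\Big(\sum_iV_i\Big)\Pr(S^*>x)=\sum_i\mathbb E[Y_i(S-x)_+]=\sum_iV_i\Pr\Big(Y_i^*+\sum_{j\ne i}Y_j>x\Big),$$

where $Y_i^*$ is independent of the other summands. Each probability on the right lies between $\Pr(S>x+\Delta)$ and $\Pr(S>x-\Delta)$. ∎

**Proof of Lemma 3.2.** Let $s^2$ be the variance of $G$ and let $Y=X-\mathbb EX$. Since $|\mathbb EX-\mathbb EG|\le\alpha$, we have $d_\infty(Y,sZ)\le2\alpha$. If $s=0$, then $Y$ and $Y^*$ lie in $[-2\alpha,2\alpha]$ and we are done. Otherwise rescale so that $s=1$, and put $b=2\alpha$. It suffices to prove that $d_\infty(Y^*,Z)\le16b$.

*Comparing the tails.* Fix $x\ge0$. The function $\psi_x(y)=y(y-x)_+$ is nonnegative, nondecreasing and log-concave. Let

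$$N(v)=\mathbb E\psi_x(Z+v)=e^{-v^2/2}\,\mathbb E\big[\psi_x(Z)e^{vZ}\big].$$

The first expression shows that $\ln N$ is concave, since convolution preserves log-concavity. The second shows that $\ln N(v)+v^2/2$ is convex. Moreover, $N(0)=\bar\Phi(x)$ and

$$(\ln N)'(0)=x+2\,\mathbb E[Z-x\mid Z>x]\le x+2 .$$

By monotonicity, $N(-b)\le\mathbb E\psi_x(Y)\le N(b)$. Bounding by the tangent lines at $v=0$, we get

$$e^{-b(x+2)-b^2/2}\,\bar\Phi(x)\le\mathbb E\psi_x(Y)\le e^{b(x+2)}\,\bar\Phi(x).$$

The same holds for $-Y$. Hence $\operatorname{Var}Y=\mathbb E\psi_0(Y)+\mathbb E\psi_0(-Y)$ lies in $[e^{-2b-b^2/2},e^{2b}]$. Dividing by the variance gives

$$\left|\ln\frac{\Pr(Y^*>x)}{\bar\Phi(x)}\right|\le b(x+4)+\frac{b^2}2 .\tag{5}$$

*Turning the ratio into a shift.* For $w\ge0$, the hazard rate $\lambda(w)=-(\ln\bar\Phi)'(w)$ is at least $\max\{w,0.79\}$. Thus $8\lambda(w)\ge2.5w+4$, and

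$$\int_x^{x+8b}\lambda\ge b(2.5x+10b+4),\qquad\int_{x-8b}^x\lambda\ge b(2.5x-10b+4)\ge b(x+2b+4),$$

where the second chain assumes $x\ge8b$. Both bounds are at least the right side of (5). Therefore $\Pr(Y^*>x)\ge\bar\Phi(x+8b)$ for $x\ge0$, and $\Pr(Y^*>x)\le\bar\Phi(x-8b)$ for $x\ge8b$.

For $0\le x<8b$, the lower bound for $-Y$ at zero gives

$$\Pr(Y^*>x)\le1-\Pr(-Y^*>0)\le\bar\Phi(-8b)\le\bar\Phi(x-16b).$$

Negative $x$ are covered by applying these bounds to $-Y$. Hence $d_\infty(Y^*,Z)\le16b$, and $\rho(X)\le17b=34\alpha$. ∎

**Proof of Lemma 3.3.** The claim is trivial for constant $X$. Otherwise rescale so that $Y=X-\mathbb EX$ has variance one, and fix a coupling with $|Y-Y^*|\le\Delta$. We show that

$$d_p(Y,Z)\le40\Delta p\qquad\text{for every even }p\ge2.\tag{6}$$

This suffices. By Markov's inequality, the quantile coupling satisfies $\Pr(|Y-Z|>40e\Delta p)\le e^{-p}$. The least even $p\ge\max\{2,\ln(1/\beta)\}$ is at most $3\ln(2/\beta)$, and $120e<330$.

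*Moments.* By (3), $\mathbb EY^p=(p-1)\,\mathbb E(Y^*)^{p-2}$. Induction shows that all moments are finite, and $M=\|Y\|_p$ satisfies $M^p\le p(M+\Delta)^{p-2}$. If $M\ge\Delta p$, this gives $M^2\le ep$. Thus

$$\|Y\|_p\le\max\{\Delta p,\sqrt{ep}\}.\tag{7}$$

If $\Delta\sqrt p>1/2$, then $d_p(Y,Z)\le\|Y\|_p+\sqrt p\le6\Delta p$. We may therefore assume $\Delta\sqrt p\le1/2$. We may also assume $\Delta>0$, by taking a limit.

*The density of $Y^*$ varies slowly.* The density $h(x)=\mathbb E[Y\mathbf 1\{Y>x\}]$ is nondecreasing for $x\le0$ and nonincreasing for $x\ge0$. For $x\ge0$ put $x_0=(x-\Delta)_+$. Then

$$h(x_0)-h(x)\le x\Pr(x_0<Y\le x)\le x\Pr(x_0-\Delta<Y^*\le x+\Delta)\le3\Delta x\,h\big((x_0-\Delta)_+\big).$$

We claim that

$$h(x)\ge(1-6\Delta x)\,h(x_0)\ge h(x_0)/2\qquad\text{for }0\le x\le1/(12\Delta).$$

This is trivial at $x=0$. If it holds at $x_0$, then $h((x_0-\Delta)_+)\le2h(x_0)$, and the previous display gives it at $x$. The claim follows by induction on $\lceil x/\Delta\rceil$. Consequently,

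$$h(x+\Delta)\ge\big(1-12\Delta(x+\Delta)\big)h(x)\qquad\text{for all }x\ge0,\tag{8}$$

because the factor on the right is negative outside the range of the claim.

*The Stein kernel of $Y^*$.* Let $R(x)=\int_x^\infty h(y)\,dy$ and $B(x)=\int_x^\infty yh(y)\,dy$. For $x\ge0$, the coupling gives

$$h(x+\Delta)\le\mathbb E\big[(Y^*+\Delta)\mathbf 1\{Y^*>x\}\big]=B(x)+\Delta R(x).\tag{9}$$

It also gives $\mathbb E[(Y^*-\Delta)\mathbf 1\{Y^*>x+\Delta\}]\le h(x)$. Adding $\int_x^{x+\Delta}(y-\Delta)h(y)\,dy\le\Delta xh(x)$, we get

$$B(x)-\Delta R(x)\le(1+\Delta x)h(x).\tag{10}$$

Splitting the integral $R(x)$ at $x+1$ shows that $R(x)\le h(x)+B(x)$. Together with (10) and $\Delta\le1/2$, this yields

$$R(x)\le(4+x)h(x).\tag{11}$$

Let $m=\mathbb EY^*$, so that $|m|\le\Delta$. The set $\{h>0\}$ is an interval. On this interval define

$$T(x)=\frac1{h(x)}\int_x^\infty(y-m)h(y)\,dy=\frac{B(x)-mR(x)}{h(x)} .$$

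Integration by parts shows that $T(\cdot+m)$ is a Stein kernel of $Y^*-m$. For $x\ge0$, inequalities (8)–(11) give

$$|T(x)-1|\le12\Delta(x+\Delta)+2\Delta(4+x)\le14\Delta(1+x).$$

Since $\int(y-m)h(y)\,dy=0$, the same argument for $-Y$ gives the bound $14\Delta(1+|x|)$ for almost every negative $x$ in the interval.

*Conclusion.* By (7), $\|Y^*\|_p\le\sqrt{ep}+1/2$. Lemma 2.1 and $\|Z\|_p\le\sqrt p$ now give

$$d_p(Y,Z)\le2\Delta+d_p(Y^*-m,Z)\le2\Delta+14\Delta\sqrt p\left(\tfrac32+\sqrt{ep}\right)\le40\Delta p .$$

This proves (6). ∎

## B Proofs for Section 4

**Proof of Lemma 4.1.** We bound $D(\kappa)=H_\kappa(P'\|Q')-H_\kappa(P\|Q^\circ)$ in three ranges of $\kappa>0$.

If $\kappa\ge e^\alpha c$, then $P\le\kappa e^{-\alpha}Q\le\kappa Q^\circ$ on $E^c$. Hence $H_\kappa(P\|Q^\circ)=H_{\kappa e^{-\alpha}}(P\|Q)$, and the hypothesis gives $D(\kappa)\le\beta$.

If $\kappa\le e^{-\alpha}c$, then $Q^\circ\le e^\alpha Q\le P/\kappa$ on $E$. Using the hypothesis for the reversed pairs,

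$$H_{1/\kappa}(Q^\circ\|P)=e^\alpha H_{e^{-\alpha}/\kappa}(Q\|P)\ge H_{1/\kappa}(Q'\|P')-\beta .$$

By (1), $D(\kappa)\le\kappa\beta\le c\beta$.

Between these two ranges, $H_\kappa(P\|Q^\circ)=P(E)-\kappa Q^\circ(E)$ is affine. So $D$ is convex there and is bounded by its values at the endpoints. Thus $D\le\max\{1,c\}\beta$ everywhere.

In general $c\le P(E)/Q(E)\le2$. For a symmetric pair, $Q(P>Q)=P(Q>P)\le Q(Q>P)$. Hence $Q(P>Q)\le1/2<Q(E)$, which forces $c\le1$. ∎

**Proof of Proposition 4.3.** Randomized response with parameter $\varepsilon_0$ is symmetric. It has total variation distance $\tanh(\varepsilon_0/2)$ and hockey-stick divergence

$$\max\left\{1-\kappa,\ \frac{e^{\varepsilon_0}-\kappa}{1+e^{\varepsilon_0}},\ 0\right\}.$$

Take it as the reference, with $\varepsilon_0=a/\sqrt t$, and let $\alpha=b/\sqrt t$. Let each step be randomized response with parameter $\varepsilon_1$, where $e^{\varepsilon_1}=e^{\varepsilon_0}+e^\alpha-1$. For $\kappa'=\kappa e^{-\alpha}$,

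$$\frac{e^{\varepsilon_1}-\kappa}{1+e^{\varepsilon_1}}=\frac{(e^{\varepsilon_0}-\kappa')+(e^\alpha-1)(1-\kappa')}{(1+e^{\varepsilon_0})+(e^\alpha-1)} .$$

This is a convex combination of two of the terms in the maximum for the reference at $\kappa'$. Also $1-\kappa\le1-\kappa'$. So the reference $(\alpha,0)$-approximately dominates the step in both directions.

Since $\sqrt t\,\varepsilon_1\to a+b$, the central limit theorem shows that the profiles of the two products tend to $g_{a^2}$ and $g_{(a+b)^2}$. A shift $A$ that is valid for all large $t$ therefore satisfies $g_{(a+b)^2}(\varepsilon)\le g_{a^2}(\varepsilon-A)+\beta$ for all $\varepsilon$. Choosing $\varepsilon$ so that the left side equals $2\beta$ gives

$$A\ge g_{(a+b)^2}^{-1}(2\beta)-g_{a^2}^{-1}(\beta).$$

For fixed $s>0$ we have $\ln g_{s^2}(s^2/2+sz)=-z^2/2+O(\ln z)$ as $z\to\infty$. Hence $g_{s^2}^{-1}(\beta)=s^2/2+s\sqrt{2\ln(1/\beta)}+o(1)$ as $\beta\to0$, and the claim follows. ∎

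**Proof of Lemma 4.4.** For $x\le0$ we have $p(x-\alpha)/p(x+\alpha)=e^{2\alpha x/V-\alpha}\le e^{-\alpha}$. Integrating,

$$F(x-\alpha)\le e^{-\alpha}F(x+\alpha)\qquad\text{for }x\le0.\tag{12}$$

The ratio $F(-c)/F(c)$ decreases continuously from $1$ as $c$ grows from zero. By (12) it reaches $e^{-\alpha}$ at some $c\le\alpha$. The total mass of $P_{V,\alpha}$ is $1-F(-c)+e^{-\alpha}F(c)=1$.

From $p(-x)=e^{-x}p(x)$ we get $P_{V,\alpha}(-x)=e^{-x}P_{V,\alpha}(x)$. Thus the privacy loss at $x$ is $x$, and the pair is symmetric.

The distribution function of the loss equals $F(x-\alpha)$ for $x>\alpha-c$, equals $F(-c)$ for $|x|\le\alpha-c$, and equals $e^{-\alpha}F(x+\alpha)$ for $x<c-\alpha$. In each case it lies between $F(x-\alpha)$ and $F(x+\alpha)$, where the last case uses (12). This proves the concentration.

For $\varepsilon\ge\alpha-c$, the profile of the pair is exactly $g_V(\varepsilon-\alpha)$. The profile of an $(\alpha,\beta)$-shifted $\sqrt V$-GDP pair exceeds it there by at most $\beta$, in either direction. By (1), the excess is at most $e^\varepsilon\beta\le\beta$ for $\varepsilon\le c-\alpha$. Between these ranges our pair has no loss values, so its divergence is affine in $\kappa=e^\varepsilon$. Convexity bounds the excess by $\beta$ there as well. ∎

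## C Proof for Section 5

**Proof of Theorem 5.1.** All implied constants are universal, and $c$ is sufficiently small. Put $v=\tilde V/t$. Since $\tilde V=\mathbb E_Qr^2-1\le\Delta$, we have $v\le u$.

Fix a direction, let $L$ be the loss of one epoch, and let $\beta_1=(u\beta/k)^4=e^{-4\Lambda}$. By the single-epoch theorem, $L$ is $(\alpha_1,\beta_1)$-approximately $(v/2,v)$-Gaussian-concentrated with $\alpha_1=O(u\Lambda)$. Let $X$ be its clamped version. We need the first two moments of $X$.

*Moments of the truncated loss.* The likelihood ratio of $(\bar P_t,Q^t)$ is $1+S$, where $S=\frac1t\sum_j(r(\omega_j)-1)$. Under $Q^t$,

$$\mathbb ES=0,\qquad\mathbb ES^2=v,\qquad|\mathbb ES^3|\le uv,\qquad\mathbb ES^4\le3v^2+u^2v\le4uv .$$

Let $\hat L=L\,\mathbf 1\{|S|\le1/2\}$. Let $\phi(s)=\ln(1+s)$ for $|s|\le1/2$ and $\phi(s)=0$ otherwise. In one direction, the first two moments of $\hat L$ are the $Q^t$-expectations of $-\phi(S)$ and $\phi(S)^2$. In the other direction they are those of $(1+S)\phi(S)$ and $(1+S)\phi(S)^2$. Uniformly on $\mathbb R$,

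$$\begin{aligned}-\phi(s)&=-s+\tfrac12s^2-\tfrac13s^3+O(s^4),&\phi(s)^2&=s^2-s^3+O(s^4),\\(1+s)\phi(s)&=s+\tfrac12s^2-\tfrac16s^3+O(s^4),&(1+s)\phi(s)^2&=s^2+O(s^4).\end{aligned}$$

In both directions, therefore, $\mathbb E\hat L=v/2+O(uv)$ and $\mathbb E\hat L^2=v+O(uv)$.

*Moments of the clamped loss.* The event $|S|>1/2$ implies $|L|>0.4$. By (4), its probability is at most

$$2\beta_1+\Pr(|X|\ge0.4)\le2\beta_1+\Pr(\sqrt v\,|Z|\ge0.3)\le3\beta_1 ,$$

where we used $v\le u\le c$ and $u\Lambda\le c$. So the distribution functions of $X$ and $\hat L$ differ by at most $4\beta_1$.

Both variables have tails $O(e^{-2|x|})$. Hence the difference of their distribution functions at $x$ is also $O(\sqrt{\beta_1}\,e^{-|x|})$. Integrating, their first two moments differ by $O(\sqrt{\beta_1})=O(u^2/k)$.

It follows that $\mu=k\,\mathbb EX$ and $V=k\operatorname{Var}X$ satisfy

$$\mu=W/2+O(uW+u^2),\qquad V=(1+O(u))W+O(u^2).$$

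In particular, $|\sqrt V-\sqrt W|=O(u\sqrt W+u)$.

*Composition.* By Theorem 3.4, the total loss is $(\mu,V)$-Gaussian-concentrated with loss shift $O(u\Lambda\ln(2/\beta))$ and tail shift $\beta/3+k\beta_1\le2\beta/3$. Except with probability $\beta/3$, the variables $\mu+\sqrt VZ$ and $W/2+\sqrt WZ$ differ by at most

$$|\mu-W/2|+|\sqrt V-\sqrt W|\sqrt{2\ln(3/\beta)}=O\big(uW+u\ln(2/\beta)\big).$$

Adding the two shifts proves the concentration. The shifted GDP guarantee follows from (2). ∎
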